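# Worst-Case Underfitting of Noise-Tolerant Losses under Gradient Flow: An Exact Trade-off with the Variation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Variation-bounded losses were proposed to keep the noise tolerance of symmetric losses while fitting data better. We determine how much better they can fit in the worst case. Consider a $K$-class loss $\ell(u_y)$ that decreases from $\ell(0)=1$ to $\ell(1)=0$ and satisfies a mild regularity condition. Train a bias-free ReLU network of any depth and width by gradient flow, starting from a zero output layer and hidden features that are not identically zero. We prove that, over clean and linearly separable datasets, the supremum of the fraction of samples whose true-class probability tends to zero is exactly $\kappa=\ell(1/K)$. We then minimize this fraction. Among such losses that tolerate label frequencies $w$ with true class $y$ and have variation ratio at most $v$,

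$$\inf\frac{\kappa}{1-\kappa}=\sum_{k\ne y}\max\Big\{\frac{w_k}{w_y},\frac1v\Big\}.$$

Hence tolerating noise rate $\eta$ costs a fraction $\eta$ of clean data in the worst case. The known variation-ratio condition for tolerance reaches this optimum only for symmetric noise. For 100 classes and 40% pair-flip noise, it forces $\kappa\ge98.5\%$, whereas our non-convex tolerant losses approach $40\%$.

## 1 Introduction

Robust loss functions are among the simplest defenses against label noise. Symmetric losses such as Mean Absolute Error (MAE) are noise-tolerant (Ghosh, Kumar, and Sastry 2017), but they often underfit (Zhang and Sabuncu 2018; Ma et al. 2020). Zhou et al. (2021) replaced symmetry by a weaker asymmetric condition. Wang et al. (2025) then introduced the *variation ratio*, the quotient of the largest and smallest slopes of a loss. They showed that a loss is tolerant whenever this ratio is at most the frequency of the true label divided by that of the most frequent wrong label. Since this permits ratios above 1, they argued that robustness and efficient learning can be obtained together.

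Their theorems concern risk minimizers, and the evidence about fitting is experimental. Two questions remain. How much fitting ability does a given variation ratio provide? How far can a different tolerant loss improve on it?

We measure underfitting by the fraction of clean training samples that are *abandoned*, meaning that the predicted probability of their label tends to zero. Examples in which gradient descent on a bounded loss fails on separable data have long been known (Wittner and Denker 1987). Recently, He et al. (2026) found the sharp margin below which such failure is possible for a class of linear updates that includes binary MAE. We determine the size of the failure, for individual losses and for networks of every depth. Our contributions are as follows.

- For every admissible loss (Definition 2), gradient flow on a bias-free ReLU network with a zero output layer and nonzero features has worst-case abandoned fraction exactly $\ell(1/K)$. The lower bound also holds for arbitrary output layers, on data where the initial predictions are nearly uniform.
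- For every clean-label-dominant noise pattern and every bound on the variation ratio, we find the infimum of this fraction over admissible tolerant losses. The condition of Wang et al. is optimal for symmetric noise. For pair-flip noise it loses a factor $K-1$ in the odds, as does every convex tolerant loss.
- For binary linear classifiers, we give an explicit example with constant margin on which full-batch gradient descent from zero fails for all step sizes. It also covers combinations of Normalized Cross Entropy (NCE) with a variation-bounded loss.

## 2 Preliminary

**Supervised Classification.** A dataset consists of $n$ pairs $(x_i,y_i)\in\mathbb R^d\times[K]$, with $d,K\ge2$. Repetitions are allowed. All norms are Euclidean or Frobenius. The dataset is *linearly separable with margin* $\gamma>0$ if some $W^*$ with $|W^*|=1$ satisfies $(W^*x_i)_{y_i}-(W^*x_i)_k\ge\gamma$ for all $i$ and $k\ne y_i$.

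A network of depth $D\ge1$ has parameters $\theta=(W_1,\dots,W_D)$ and computes

$$\varphi_\theta(x)=\sigma(W_{D-1}\cdots\sigma(W_1x)),\qquad h_\theta(x)=W_D\varphi_\theta(x),$$

where $\sigma$ is the ReLU. For $D=1$ we set $\varphi_\theta(x)=x$, which gives the linear model. The prediction is $u=\operatorname{softmax}(h)$. Writing $\mathcal L(h,y)=\ell(u_y)$ and $h_i=h_\theta(x_i)$, the training risk is $R(\theta)=\frac1n\sum_i\mathcal L(h_i,y_i)$.

**Gradient Flow.** A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ satisfying, almost everywhere,

$$\dot\theta=-\frac1n\sum_iJ_i^\top\nabla_h\mathcal L(h_i,y_i).$$

Here $J_i$ is the backpropagation Jacobian of $h_i$. At a kink we allow any value $\sigma'(0)\in[0,1]$, and any convex combination of the resulting Jacobians. Our results hold for all trajectories.

**Learning with Noisy Labels.** Let $w$ be the distribution of the observed label at an input. We name the true class 1 and assume that it is dominant:

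$$w_1>w_2\ge\dots\ge w_K\ge0.$$

The noise rate is $\eta=1-w_1$. *Symmetric* noise has $w_2=\dots=w_K$, and *pair-flip* noise has $w_2=\eta$. A loss is *tolerant on $w$* if $e_1$ is the unique minimizer of $\sum_kw_k\ell(u_k)$ over the simplex. This is the asymmetric condition of Zhou et al. (2021).

## 3 The Price of Noise Tolerance

We first find the worst case for a fixed loss and then optimize over losses. All proofs are in the Appendix.

### 3.1 Definitions

Write $a=-\ell'$ for the slope of a decreasing loss.

**Definition 1 (Variation Ratio; Wang et al. 2025).** The variation ratio is $v(\ell)=\sup_{(0,1)}a\big/\inf_{(0,1)}a$. The loss is variation-bounded if $v(\ell)<\infty$.

Theorem 3 of Wang et al. states that $\ell$ is tolerant on $w$ if it is concave or if $v(\ell)\le w_1/w_2$.

**Definition 2 (Admissible Loss).** A loss is admissible if $\ell\in C[0,1]\cap C^2(0,1]$ and

$$0<a(u)\le Cu^{q-1}\qquad(0<u\le1)$$

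for some $C$ and $q\in(0,1]$. We normalize it so that $\ell(0)=1$ and $\ell(1)=0$, and set

$$\kappa(\ell)=\ell(1/K).$$

Normalization only rescales training time. Every decreasing variation-bounded loss in $C^2[0,1]$ is admissible. This includes MAE and the variation-bounded members of the VCE, VEL and VSL families of Wang et al. Some variation-unbounded losses are also admissible, such as Generalized Cross Entropy (GCE), $1-u^q$.

**Definition 3 (Abandoned Sample).** A trajectory abandons sample $i$ if $\operatorname{softmax}(h_i)_{y_i}\to0$ as $t\to\infty$.

### 3.2 The Worst Case for a Fixed Loss

Uniform predictions have risk $\kappa$, and the loss of an abandoned sample tends to 1. A run that starts from uniform predictions therefore abandons at most a fraction $\kappa$. Our first theorem shows that this bound is sharp for every admissible loss, at every depth and width.

**Theorem 1 (Worst-Case Abandonment).** *Fix an admissible loss, a network as in Section 2, and $\varepsilon>0$.*

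1. *On any dataset, a trajectory from $\theta_0$ abandons at most a fraction $R(\theta_0)$.*
2. *Suppose $\varphi_{\theta_0}$ is not identically zero. There is a linearly separable dataset on which all initial predictions are within $\varepsilon$ of uniform and every trajectory from $\theta_0$ abandons at least a fraction $\kappa(\ell)-\varepsilon$.*
3. *Let $\theta_0$ be random, with $W_D$ independent of the hidden layers and distributed as $-W_D$. Fix a unit vector $x_0$ and put $\pi=\Pr[\varphi_{\theta_0}(x_0)\ne0]$. There is one nonrandom dataset for which the conclusion of part 2 holds with probability at least $\pi/2-\varepsilon$. If $W_D=0$, the probability is at least $\pi-\varepsilon$.*

*In particular, if initially $W_D=0$ and $\varphi_{\theta_0}\not\equiv0$, the supremum of the abandoned fraction over linearly separable datasets is exactly $\kappa(\ell)$.*

If every hidden layer has width at least two, the network can represent a perfect classifier for these datasets. The failure is then entirely one of optimization.

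The construction places all inputs near one ray, with lengths spread evenly on a logarithmic scale. One class has share $1-p$, and the other classes divide the share $p$ equally. As the first logit grows, a sample of the first class lowers its loss by $\kappa$ in total, and any other sample raises its loss by $1-\kappa$. The first effect is larger overall when $p<\kappa$. Spreading the lengths makes it larger at every moment. The proof shows that a deep network follows this path and never starts to use the small differences that separate the classes.

For linear models, the same constant governs classification error, and the variation ratio bounds the time needed to reach it.

**Theorem 2 (Training Error of Linear Models).** *Let $\ell$ be admissible and variation-bounded, $D=1$ and $\theta_0=0$. On data that are linearly separable with margin $\gamma$, the training error, with ties counted as errors, satisfies*

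$$\frac1T\int_0^T\operatorname{err}(t)\,dt\le\kappa(\ell)+\frac{2v(\ell)}{\gamma\sqrt T}.$$

*The term $\kappa(\ell)$ cannot be replaced by any smaller number independent of the dataset.*

### 3.3 The Best Tolerant Loss

By Theorem 1, the loss with the best worst-case guarantee is the one with the smallest $\kappa$.

**Theorem 3 (Exact Trade-off).** *Fix $w$ and $v\in[1,\infty]$, with $1/\infty=0$. Over admissible losses that are tolerant on $w$ and satisfy $v(\ell)\le v$,*

$$\inf_\ell\frac{\kappa(\ell)}{1-\kappa(\ell)}=\sum_{k=2}^Kr_k,\qquad r_k=\max\Big\{\frac{w_k}{w_1},\frac1v\Big\}.$$

*In particular, without a restriction on the variation ratio, $\inf_\ell\kappa(\ell)=\eta$.*

To approach the infimum, divide $[0,1]$ into $K$ equal intervals and give the loss slopes proportional to

$$1,\ r_K,\ r_{K-1},\ \dots,\ r_2,\tag{1}$$

from left to right. Then smooth the corners and add a small multiple of MAE.

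We compare this optimum with the known sufficient conditions. Besides the two conditions of Wang et al., there is the condition $r(\ell)\ge w_2/w_1$ of Zhou et al. (2021), where

$$r(\ell)=\inf_{\substack{u_1\ge0,\ 0<\Delta\le u_2\\ u_1+u_2\le1}}\frac{\ell(u_1)-\ell(u_1+\Delta)}{\ell(u_2-\Delta)-\ell(u_2)}.$$

**Corollary 1 (Limits of the Known Conditions).** *Let $\eta>0$. Suppose an admissible loss satisfies one of these three conditions, or is convex and tolerant on $w$. Then*

$$\frac{\kappa}{1-\kappa}\ge(K-1)\frac{w_2}{w_1}.$$

*Losses with $v(\ell)\le w_1/w_2$ approach this bound. It equals the optimum $\eta/(1-\eta)$ if and only if the noise is symmetric. For pair-flip noise it is $K-1$ times the optimum.*

### 3.4 Constant Margins and Discrete Steps

The datasets in Theorem 1 have small margins. For binary linear models, the obstruction already appears at constant margin and with finite steps. For $K=2$, the loss NCE (Ma et al. 2020) is $\log u/(\log u+\log(1-u))$.

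**Theorem 4 (Two Inputs Suffice).** *Let $K=2$, $D=1$, $0<\gamma<1/3$ and $1\le v<\infty$. Let $p$ be rational with*

$$0<p\le\frac{1-3\gamma}{1-3\gamma+(1+\gamma)v}.$$

*There is a dataset with two distinct inputs in the unit disc, separated by a line through the origin at distance $\gamma$ from each, with the following property. Take any decreasing differentiable $\ell$ with $v(\ell)\le v$, and any $c_1\ge0$, $c_2>0$. Full-batch gradient descent from zero on $c_1\mathrm{NCE}+c_2\ell$ misclassifies a fraction $p$ after every step. This holds for all positive step sizes and all nonnegative heavy-ball momentum coefficients.*

As $\gamma\to0$, the bound tends to $1/(1+v)$, the optimal value of $\kappa$ in Theorem 3 for $K=2$ and $v\le w_1/w_2$.

### 3.5 More Analyses

**Existing Losses.** In terms of their variation ratio $v>1$,

$$\kappa_{\rm VCE}=\frac{\log\big(Kv/(v+K-1)\big)}{\log v},\qquad \kappa_{\rm VEL}=\frac{v^{1-1/K}-1}{v-1}.$$

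Also $\kappa_{\rm MAE}=1-1/K$ and $\kappa_{\rm GCE}=1-K^{-q}$. The table gives worst-case abandoned fractions for losses that tolerate 40% noise. VCE and VEL use $v=w_1/w_2$. The last two columns are infima.

| Classes and noise | MAE | VEL | VCE | Best with $v\le w_1/w_2$ | Best tolerant |
|---|---|---|---|---|---|
| 10, symmetric | 0.900 | 0.753 | 0.688 | 0.400 | 0.400 |
| 100, symmetric | 0.990 | 0.951 | 0.819 | 0.400 | 0.400 |
| 10, pair-flip | 0.900 | 0.881 | 0.880 | 0.857 | 0.400 |
| 100, pair-flip | 0.990 | 0.988 | 0.988 | 0.985 | 0.400 |

In the last row, allowing $v=1000$ already lowers the infimum to about $0.433$.

**Instance-Dependent Noise.** For pair-flip noise and large $v$, the loss (1) is steep at both ends and shallow in between. Tolerance is preserved by permuting the wrong classes and by taking convex combinations of label distributions. So a loss that tolerates pair-flip noise of rate $\eta<1/2$ tolerates all instance-dependent noise whose rate at each input is at most $\eta$. The optimal design for this class needs only the bound $\eta$, and no transition matrix.

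## 4 Conclusion

For admissible losses and bias-free ReLU networks, the single value $\ell(1/K)$ determines how much clean data gradient flow can abandon when it starts from a zero output layer and nonzero features. Minimizing this value gives an exact trade-off between noise tolerance, variation ratio and underfitting. Under symmetric noise, the variation-ratio condition already permits the best guarantee. Under every other dominant noise pattern, non-convex losses with larger ratios do strictly better.

These are worst-case statements about training, and they do not predict benchmark accuracy. We have not treated networks with biases, stochastic updates, or combinations with NCE for $K\ge3$.

# Appendix

## A Related Work

Wittner and Denker (1987) and Brady, Raghavan, and Slawny (1989) gave separable datasets on which gradient training of a sigmoid unit fails. Long and Servedio (2022) showed that the minimizer of the noise-robust unhinged loss can have error $1/2$ on clean separable data.

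The closest dynamical result we know is due to He et al. (2026). They study linear policies trained from binary rewards and determine the margin that guarantees success from every initialization. For one binary decision and two sampled responses, their mean update is gradient descent on MAE, and their threshold is $1/3$. Below it they obtain failure from an open set of initializations. The threshold $1/3$ in Theorem 4 is theirs. That theorem adds a failure fraction from zero initialization that holds for all losses with a given variation ratio.

Ou and Zhang (2023) and Staats, Thamm, and Rosenow (2023) explain the underfitting of robust losses by small gradients early in training. The failure in Theorem 1 persists for infinite time, so rescaling the loss does not remove it. Zhou et al. (2021) derive a necessary condition for tolerance by testing predictions supported on two classes. The lower bound in Theorem 3 applies such a test on larger supports.

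Inequality (4) below is the estimate behind the margin monotonicity of Lyu and Li (2020). Their analysis applies once all samples are fitted. We use it from the start of training and in a regime where many samples are never fitted. Chain rules for nonsmooth networks are treated in general by Davis et al. (2020) and Bolte and Pauwels (2021). Theorem 2 uses the classical perceptron argument of pairing the gradient with a separator.

## B Proofs

### B.1 Identities for the Flow

We will repeatedly use

$$-\nabla_h\mathcal L(h,y)=a(u_y)\,u_y\,(e_y-u).\tag{2}$$

An absolutely continuous function has zero derivative almost everywhere on its zero set. Applying this layer by layer gives $\dot h_i=J_i\dot\theta$ almost everywhere, for every choice of $\sigma'(0)$. The identity $t\sigma'(t)=\sigma(t)$ gives $J_i\theta=Dh_i$. Therefore

$$\dot R=-|\dot\theta|^2,\qquad\langle\theta,\dot\theta\rangle=D\nu,\qquad\text{where }\nu=-\frac1n\sum_i\langle\nabla_h\mathcal L(h_i,y_i),h_i\rangle.\tag{3}$$

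Trajectories exist locally because the right side of the flow is upper semicontinuous with compact convex values. They extend to all times because (3) gives $|\theta(t)-\theta_0|\le\sqrt t$.

Whenever $\nu>0$, the Cauchy–Schwarz inequality gives

$$0<\frac d{dt}\log|\theta|^D=\frac{D^2\nu}{|\theta|^2}\le\frac{-\dot R}{\nu}.\tag{4}$$

### B.2 Construction of the Lengths

Fix an admissible loss with exponent $q$. A *template* is a finite list of lengths $s_i\ge1$ and labels $y_i$ with three properties.

- **(T1)** Some sample of class 1 has length 1. All samples of other classes have length at least some $\lambda>1/q$.
- **(T2)** Classes $2,\dots,K$ have the same multiset of lengths.
- **(T3)** The function $F(z)=\frac1n\sum_i\mathcal L(s_ize_1,y_i)$ satisfies $F'(z)<0$ for every $z\ge0$.

Its *share* is the fraction of samples outside class 1.

**Lemma 1.** *For every $\varepsilon>0$ there is a template with share at least $\kappa-\varepsilon$.*

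*Proof.* For $z\ge0$, put

$$f_+(z)=-\frac d{dz}\mathcal L(ze_1,1),\qquad f_-(z)=\frac d{dz}\mathcal L(ze_1,2).$$

Their integrals over $[0,\infty)$ are $\kappa$ and $1-\kappa$. By (2) and admissibility, $f_+(z)\ge ce^{-z}$ and $0<f_-(z)\le Ce^{-qz}$.

Fix $0<p<\kappa$. Since $(1-p)\kappa>p(1-\kappa)$, there is $\delta\in(0,1)$ with

$$(1-p)\int_\delta^{1/\delta}f_+>p(1-\kappa).\tag{5}$$

We first use continuous lengths. Let $\lambda\ge3/q$ and $S>\lambda^2$. Give class 1 the measure $(1-p)\,ds/s$ on $[1,S]$. Divide the measure $p\,ds/s$ on $[\lambda,S/\lambda]$ equally among the other classes. After normalizing the total mass, $-F'(z)$ is a positive constant times

$$\Phi(z)=(1-p)\int_1^Sf_+(sz)\,ds-p\int_\lambda^{S/\lambda}f_-(sz)\,ds.$$

We show that $\Phi>0$ if $\lambda$ is large. The constants in the following three cases do not depend on $\lambda$ or $S$.

- If $z\le\delta$ and $Sz\ge1/\delta$, then $z\Phi(z)>0$ by (5) and a change of variables.
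- If $z>\delta$, then $[z,z+\delta]\subset[z,Sz]$. So $z\Phi(z)\ge ce^{-z}-Ce^{-q\lambda z}$, which is positive for large $\lambda$.
- If $0\le Sz<1/\delta$, then $\Phi(z)\ge c(S-1)-CS/\lambda$, which is positive for large $\lambda$.

Fix such a $\lambda$. The share is

$$\frac{p\log(S/\lambda^2)}{(1-p)\log S+p\log(S/\lambda^2)},$$

and it tends to $p$ as $S\to\infty$. Choose $p$ close enough to $\kappa$, and then $S$ large enough, that the share exceeds $\kappa-\varepsilon$.

Now approximate the normalized measure weakly by finite lists that use the same length intervals and satisfy (T1) and (T2). Their functions $F'$ converge uniformly on compact sets. The fraction of samples of class 1 with length in $[1,2]$ stays bounded below. Hence $-F'(z)\ge ce^{-2z}-Ce^{-3z}$, with constants uniform along the approximation. This gives (T3) for all $z$ beyond a fixed bound, and uniform convergence gives it up to that bound. $\square$

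### B.3 The Network Follows the Template

For $h\in\mathbb R^K$, let $z(h)=h_1-\frac1{K-1}\sum_{k\ge2}h_k$, where the subscripts denote coordinates.

**Lemma 2.** *Fix an admissible loss, a template, a depth $D$, and $B\ge1$. For all sufficiently small $\alpha>0$, the following holds. Let $|x_0|=1$ and*

$$x_i=\alpha s_i(x_0+\xi_i),\qquad|\xi_i|\le\alpha.$$

*Suppose that*

$$|\theta_0|\le B,\qquad|\varphi_{\theta_0}(x_0)|\ge1/B,\qquad z(h_{\theta_0}(x_0))\ge0.$$

*Then along every trajectory, the predicted probability of class 1 tends to 1 at every sample.*

*Proof.* Constants $c,C>0$ may depend on the loss, the template, $D$ and $B$, but not on $\alpha$. The notation $o(1)$ refers to $\alpha\to0$ and is uniform over the trajectories and times considered.

Let $p$ be the share, so that $F(0)=\kappa$ and $F(\infty)=p$. Define

$$\bar h=h_\theta(\alpha x_0),\qquad\bar\varphi=\varphi_\theta(\alpha x_0),\qquad z=z(\bar h),$$

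$$H=\alpha|\theta|^D,\qquad P=\alpha|\theta|^{D-1},\qquad G=\kappa-R,\qquad E=R-p,$$

where $P=\alpha$ if $D=1$. Homogeneity in the input and the Lipschitz bound for each layer give

$$|\bar h|\le H,\quad|\bar\varphi|\le P,\quad|h_i-s_i\bar h|\le s_i\alpha H,\quad|\varphi_\theta(x_i)-s_i\bar\varphi|\le s_i\alpha P.\tag{6}$$

Let $R_0(h)=\frac1n\sum_i\mathcal L(s_ih,y_i)$. As long as $H$ is bounded by a constant, (6) implies

$$\begin{aligned}R&=R_0(\bar h)+O(\alpha H),\\ \nu&=-\langle\nabla R_0(\bar h),\bar h\rangle+O(\alpha H),\\ \dot W_D&=-\nabla R_0(\bar h)\bar\varphi^\top+O(\alpha P).\end{aligned}\tag{7}$$

Let $\Pi$ be the orthogonal projection onto the vectors with first coordinate zero and coordinate sum zero. Softmax ignores multiples of the all-ones vector, so $R_0(\bar h)=R_0(ze_1+\Pi\bar h)$, and likewise for $\nabla R_0$. By (T2), $\Pi\nabla R_0(ze_1)=0$. Hence, for bounded $H$,

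$$|\Pi\nabla R_0(\bar h)|\le C|\Pi\bar h|\le C|\Pi W_D|\,P.\tag{8}$$

Step 1 describes a region of confident predictions. Steps 2–4 show that the trajectory enters it, and Step 5 shows that it stays there.

**Step 1: estimates in the confident region.** Let $m=\min_{k\ge2}(\bar h_1-\bar h_k)$. We claim that there are positive constants $m_0,\delta,C_0$ such that

$$m\ge m_0,\qquad\alpha H\le\delta m\tag{9}$$

imply $E>0$ and, with $\Lambda=\log(1/E)$,

$$m/2\le\Lambda\le2m,\qquad\nu\ge E(\Lambda-C_0).\tag{10}$$

Choose $\delta\le1/8$ with $q\lambda(1-2\delta)>1+2\delta$. Put $m_{ik}=(h_i)_1-(h_i)_k$ for $k\ge2$. By (6) and (9),

$$|m_{ik}-s_i(\bar h_1-\bar h_k)|\le2s_i\delta m,\qquad\text{so}\qquad m_{ik}\ge s_i(1-2\delta)m.\tag{11}$$

Let $Z_i=\sum_{k\ge2}e^{-m_{ik}}$ and $Z=\frac{a(1)}n\sum_{i:y_i=1}Z_i$. By (T1) and (11),

$$ce^{-(1+2\delta)m}\le Z\le Ce^{-(1-2\delta)m}.$$

A sample of class 1 has $u_1=1/(1+Z_i)$, so its loss is $a(1)Z_i(1+O(Z))$. By (2), its contribution to $n\nu$ is

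$$a(u_1)u_1^2\sum_{k\ge2}m_{ik}e^{-m_{ik}}\ge a(1)Z_i\,(1-CZ)\big(\log(1/Z)-C\big)$$

for large $m$, since $e^{-m_{ik}}\le CZ$.

A sample with label $y\ne1$ has $u_y\le e^{-m_{iy}}$. Its loss is $1-O(e^{-qm_{iy}})$. Its largest logit is the first, so its contribution to $n\nu$ is at least $-Cm_{iy}e^{-qm_{iy}}$. By (T1), (11) and the choice of $\delta$, both error terms are $O(Ze^{-cm})$.

Summing gives $E=Z(1+O(e^{-cm}))$ and

$$\nu\ge Z(1-CZ)\big(\log(1/Z)-C\big)-CZe^{-cm}.$$

These imply (10) when $m_0$ is large.

Fix $z_*>m_0$ so large that

$$\Lambda_*:=-\log(F(z_*)-p)>2\max\{m_0,C_0\}.$$

**Step 2: initial progress.** While $|\theta|\le B+1$, we have $|\dot\theta|\le C\alpha$. The map $\theta\mapsto\varphi_\theta(x_0)$ is Lipschitz on this ball. So there is a constant $\tau>0$ such that, up to time $t_0=\tau/\alpha$,

$$|\theta|\le B+1,\qquad|\bar\varphi|\ge\alpha/(2B).$$

On this interval $H$ and $P$ are $O(\alpha)$. Since $|\nabla R_0(0)|\ge|F'(0)|>0$, (7) gives $|\dot W_D|\ge c\alpha$. At time zero,

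$$G=-F'(0)z+O(\alpha^2)\ge-C\alpha^2.$$

By (3), $G(t_0)\ge c\alpha$. Consequently, for a constant $A$,

$$H(t_0)\le AG(t_0),\qquad G(t_0)=O(\alpha),\qquad P(t_0)\ge\alpha/(2B).\tag{12}$$

**Step 3: small logits.** As functions of the logits $h_i$, both $G$ and $\nu$ vanish at zero and have the same linear part. Thus $|\nu-G|\le C_1H^2$ when $H\le1$. Choose a constant $g>0$ with

$$2Ag\le1,\qquad16C_1A^2g\le1,\qquad g<\kappa-F(z_*).$$

Let $t_1>t_0$ be the first time at which $G=g$, or $\infty$ if there is none. On $[t_0,t_1)$, as long as $H\le2AG$, we have

$$\nu\ge G(1-4C_1A^2G)>0,\qquad\frac1\nu\le\frac1G+8C_1A^2.$$

By (4), $\log(H/G)$ then increases by at most $8C_1A^2g\le1/2<\log2$. Starting from (12), the bound $H\le2AG$ is therefore never reached. Up to time $t_1$ we have

$$H\le2AG\le1,\qquad\nu>0.\tag{13}$$

**Step 4: reaching the confident region.** Let $t_2\ge t_1$ be the first time at which $R=F(z_*)$, or $\infty$. Define $z_->0$ by $F(z_-)=\kappa-g/2$, and put $z_+=z_*+1$. By (T3),

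$$\nu_0:=\tfrac12\min_{z_-\le z\le z_+}\big(-zF'(z)\big)>0.$$

Also fix $\beta>0$ such that $F'<0$ on $[-\beta,z_+]$.

Consider the maximal interval starting at $t_0$, and ending no later than $t_2$, on which

$$H\le2e^{1/\nu_0},\qquad|\Pi W_D|\le\alpha^{-1/(2D)}.\tag{14}$$

Both inequalities are strict at $t_0$. We will improve both on the whole interval.

Since $P=\alpha^{1/D}H^{1-1/D}$, (14) gives $|\Pi\bar h|\le|\Pi W_D|P=o(1)$. By (7),

$$R=F(z)+o(1),\qquad\nu=-zF'(z)+o(1).$$

We have $z(t_0)=o(1)$ and $F(z_*)\le R<\kappa$. By continuity, $z$ remains in $(-\beta,z_+)$. After $t_1$, the inequality $R\le\kappa-g$ also forces $z>z_-$, and hence $\nu\ge\nu_0$. The risk decreases by at most 1, so (4) and (13) give $H\le e^{1/\nu_0}$. This improves the first bound in (14).

It follows that $H\le CG$ throughout the interval: use (13) before $t_1$, and $G\ge g$ afterwards. By (7), $G\le C|\bar h|+C\alpha H$. Thus $|\bar h|\ge cH$, and

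$$|\bar\varphi|\ge|\bar h|/|\theta|\ge cP.$$

Moreover, $|\nabla R_0(\bar h)|\ge|F'(z)|-o(1)\ge c$. So (7) gives $|\dot W_D|\ge cP$, and (3) gives

$$\int P^2\,dt\le C\tag{15}$$

over the interval.

Since $\nu>0$, the quantity $P$ is nondecreasing, so $P\ge\alpha/(2B)$. By (15), the interval has finite length. By (7) and (8),

$$|\Pi\dot W_D|\le CP^2|\Pi W_D|+C\alpha P\le CP^2\big(|\Pi W_D|+1\big).$$

Grönwall's inequality and (15) give $|\Pi W_D|\le C$. This improves the second bound in (14).

The interval must therefore end at $t_2<\infty$. At that time $H\le C$, $\Lambda=\Lambda_*$ and $m=z_*+o(1)$. Thus (9) holds strictly.

**Step 5: no escape.** From $t_2$ on, as long as (9) holds, $\Lambda$ is nondecreasing, and (4) and (10) give

$$\frac d{dt}\log H\le\frac{\dot\Lambda}{\Lambda-C_0}.$$

Hence

$$H\le H(t_2)\frac{\Lambda-C_0}{\Lambda_*-C_0}\le C\Lambda\le2Cm,\qquad m\ge\Lambda/2\ge\Lambda_*/2>m_0.$$

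For small $\alpha$, both inequalities in (9) stay strict. They therefore hold forever.

If $\Lambda$ were bounded, then $H$ would be bounded and, by (10), $\nu$ would be bounded away from zero. This contradicts $\frac d{dt}|\theta|^2=2D\nu$. So $\Lambda\to\infty$. By (10) and (11), every $m_{ik}$ tends to infinity. $\square$

### B.4 Proof of Theorem 1

The risk is nonincreasing, all losses are nonnegative, and the loss of each abandoned sample tends to 1. This proves part 1.

For the other parts, take a template from Lemma 1. Given a unit vector $x_0$, choose a unit vector $x_0'\perp x_0$ and set

$$x_i=\alpha s_i\Big(x_0+\alpha\frac{y_i}Kx_0'\Big).$$

These inputs have the form required by Lemma 2. To see that they are separable, give class $k$ the linear score

$$\frac{2kK}\alpha\langle x,x_0'\rangle-k^2\langle x,x_0\rangle.$$

At $x_i$ this equals $\alpha s_i\big(y_i^2-(k-y_i)^2\big)$, which has its unique maximum at $k=y_i$. Both coordinates of every input are nonnegative, so hidden layers of width at least two can pass them on unchanged and represent this classifier.

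For part 2, choose $x_0$ with $\varphi_{\theta_0}(x_0)\ne0$. Rename the classes so that class 1 has a largest initial logit at $x_0$. Lemma 2 applies for some $B$, and for small $\alpha$ every sample outside class 1 is abandoned. The initial logits are $O(\alpha)$, so the initial predictions tend to uniform as $\alpha\to0$.

For part 3, keep the class names fixed. Conditionally on the hidden layers, $z(h_{\theta_0}(x_0))\ge0$ has probability at least $1/2$, and probability 1 if $W_D=0$. Choose $B$ so that the event

$$\{|\theta_0|>B\}\cup\{0<|\varphi_{\theta_0}(x_0)|<1/B\}$$

has probability at most $\varepsilon$. In Lemma 2, one value of $\alpha$ serves all initializations that meet its hypotheses. This proves part 3.

Finally, $W_D=0$ gives $R(\theta_0)=\kappa$ on every dataset, so parts 1 and 2 match. $\square$

### B.5 Proof of Theorem 2

Write $p_i$ for the predicted probability of $y_i$. Pairing (2) with the separator gives

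$$|\dot\theta|\ge\langle\dot\theta,W^*\rangle\ge\frac\gamma n\sum_ia(p_i)p_i(1-p_i).$$

A misclassified sample has $p_i\le1/2$, so

$$1-\ell(p_i)\le p_i\sup a\le2v(\ell)\,a(p_i)p_i(1-p_i).$$

Thus $\operatorname{err}\le R+2v(\ell)|\dot\theta|/\gamma$. By (3), $R\le\kappa$ and $\int_0^T|\dot\theta|\,dt\le\sqrt T$. Integration proves the bound.

An abandoned sample is misclassified at all large times. Sharpness therefore follows from Theorem 1 with $D=1$. $\square$

### B.6 Proof of Theorem 3

**Lower bound.** Let $j$ be the number of indices $k\ge2$ with $w_k/w_1\ge1/v$. Consider the prediction that gives probability $1/K$ to each of the classes $2,\dots,j+1$ and the remainder to class 1. Comparing it with $e_1$, tolerance gives

$$w_1\,\ell(1-j/K)\ge(1-\kappa)\sum_{k=2}^{j+1}w_k.$$

The average slope on $[0,1/K]$ is $K(1-\kappa)$, so $a\ge K(1-\kappa)/v$ everywhere. Therefore

$$\kappa=\ell(1-j/K)+\int_{1/K}^{1-j/K}a\ge(1-\kappa)\Big(\sum_{k=2}^{j+1}\frac{w_k}{w_1}+\frac{K-1-j}v\Big)=(1-\kappa)\sum_{k=2}^Kr_k.$$

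**The extremal loss.** Put $r_1=1$, so that $1=r_1\ge r_2\ge\dots\ge r_K\ge0$. Let $a_*$ be the step function with the values (1), and let $Q(u)=\int_0^ua_*$. We claim that, on the simplex,

$$\sum_{k=1}^Kr_kQ(u_k)\le Q(1).\tag{16}$$

The hyperplanes $u_k=i/K$ cut the simplex into polytopes, and the left side is affine on each. At a vertex of such a polytope, at least $K-1$ coordinates are multiples of $1/K$, and hence all are. So it suffices to consider $u_k=n_k/K$ with integers $n_k\ge0$ summing to $K$.

Let $b_i$ be the sum of the $i$ smallest $r_k$, with $b_0=0$. Its increments are nondecreasing, so $b_i+b_{i'}\le b_{i+i'}$. By (1), $KQ(n_k/K)=1+b_{n_k-1}$ when $n_k\ge1$. Let $I=\{k:n_k\ge1\}$ and $N=|I|$. Then

$$K\sum_kr_kQ(u_k)=\sum_{k\in I}r_k(1+b_{n_k-1})\le\sum_{k=1}^Nr_k+b_{K-N}=\sum_{k=1}^Kr_k=KQ(1).$$

This proves (16).

**Smoothing.** For a slope function $a$, define

$$\Delta_a(u)=w_1\int_{u_1}^1a-\sum_{k\ge2}w_k\int_0^{u_k}a.$$

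The corresponding loss is tolerant exactly when $\Delta_a(u)>0$ for all $u\ne e_1$. Since $w_k/w_1\le r_k$, (16) gives $\Delta_{a_*}\ge0$. The constant slope 1 gives $\Delta_1(u)\ge(w_1-w_2)(1-u_1)$.

For $0<\delta<1/(2K)$, choose a smooth $a_\delta$ with values in $[1/v,1]$ that equals $a_*$ outside the $\delta$-neighborhoods of $1/K,\dots,(K-1)/K$. Then $\Delta_{a_\delta}(u)=\Delta_{a_*}(u)$ when $1-u_1\le1/(2K)$. Everywhere else, the two differ by at most $2K\delta$.

Put $a=(1-\varepsilon)a_\delta+\varepsilon$, where $0<\varepsilon<1$ and $2K\delta<\varepsilon(w_1-w_2)/(2K)$. By linearity, $\Delta_a(u)>0$ for every $u\ne e_1$. After normalization, the loss with slope $a$ is admissible and tolerant, and its variation ratio is at most $v$. As $\varepsilon\to0$,

$$\frac\kappa{1-\kappa}=\frac{\int_{1/K}^1a}{\int_0^{1/K}a}\longrightarrow\sum_{k=2}^Kr_k.$$

For $v=\infty$, this sum is $\eta/(1-\eta)$. $\square$

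### B.7 Proof of Corollary 1

Let $d_j=\ell(j/K)-\ell((j+1)/K)$. Then $d_0=1-\kappa$ and $\sum_{j=1}^{K-1}d_j=\kappa$. It suffices to show that $d_j\ge(w_2/w_1)d_0$ for every $j\ge1$.

- If $\ell$ is concave, then $d_j\ge d_0$.
- If $v(\ell)\le w_1/w_2$, the claim follows by comparing slopes.
- If $r(\ell)\ge w_2/w_1$, take $u_1=j/K$ and $u_2=\Delta=1/K$ in its definition.
- If $\ell$ is convex and tolerant, testing $(1-1/K,1/K,0,\dots,0)$ gives $w_1d_{K-1}\ge w_2d_0$, and convexity gives $d_j\ge d_{K-1}$.

Theorem 3 with $v=w_1/w_2$ shows that the bound is approached. Finally, $(K-1)w_2=\eta$ holds exactly for symmetric noise, while pair-flip noise has $w_2=\eta$. $\square$

### B.8 Proof of Theorem 4

Put $\rho=(1-3\gamma)/(1+\gamma)$, so that the assumption on $p$ reads $pv\le\rho(1-p)$. Define

$$X=\Big(\gamma,\ \frac{1-\gamma}{1+\gamma}\sqrt{1-\gamma^2}\Big),\qquad Y=\Big(\gamma,\ -\sqrt{1-\gamma^2}\Big).$$

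The dataset has input $X$ with label 1 and frequency $1-p$, and input $-Y$ with label 2 and frequency $p$. Both lie in the unit disc, at distance $\gamma$ from the vertical axis and on opposite sides of it. Direct calculation gives

$$|Y|^2=1,\qquad\langle X,Y\rangle=2\gamma-1,\qquad|X|^2=1-2\gamma-2\gamma\rho.$$

Let $\omega$ be the first row of the weight matrix minus the second. The signed margins are $z_1=\langle\omega,X\rangle$ and $z_2=\langle\omega,Y\rangle$. Consider the convex cone

$$\mathcal C=\{AX+BY:\ 0\le B\le\rho A\}.$$

For nonzero $\omega=AX+BY\in\mathcal C$,

$$z_1+z_2=2\gamma(B-\rho A)\le0,\qquad z_1\ge A(1-2\gamma-\rho)=A\,\frac{2\gamma(1-\gamma)}{1+\gamma}>0.$$

Thus exactly the second input is misclassified, and $|z_2|\ge|z_1|$.

Let $\psi(z)$ be minus the derivative of the training loss with respect to the signed margin. We claim that $0<\psi(z_2)\le v\psi(z_1)$ whenever $|z_2|\ge|z_1|$.

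The term $\ell$ contributes $a(u)u(1-u)$, where $u=1/(1+e^{-z})$. The factor $u(1-u)$ decreases with $|z|$, and $a$ varies by a factor of at most $v$.

For NCE, write $t=z/2$ and $S(t)=\log(2\cosh t)$. Then $\mathrm{NCE}=\frac12-\frac t{2S(t)}$, which contributes

$$\frac{S(t)-tS'(t)}{4S(t)^2}.$$

This function is even. For $t>0$, its numerator has derivative $-tS''(t)<0$ and tends to zero, while its denominator increases. So it is positive and decreases with $|z|$. The claim follows.

The negative gradient acts on $\omega$ as

$$2\big[(1-p)\psi(z_1)X+p\psi(z_2)Y\big].$$

By the claim and $pv\le\rho(1-p)$, this is a nonzero element of $\mathcal C$ whenever $\omega\in\mathcal C$. Starting from zero, each iterate is a nonnegative combination of earlier negative gradients, with at least one positive coefficient. By induction, every iterate after the initial one is a nonzero element of $\mathcal C$. $\square$
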